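# Partial Covering with Implicit Subsets, and Sparsest Cut in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *generalized partial multicut* problem we are given a capacitated graph and pairs of vertices with profits, and seek a cheapest edge set that disconnects pairs of total profit at least $P$. In the *sparsest cut* problem with general demands, we seek a cut minimizing the ratio of its capacity to the demand it separates. For graphs excluding a fixed minor, the best polynomial-time guarantees we are aware of are $O(\log n)$ and $O(\sqrt{\log n})$, respectively, as in arbitrary graphs.

We give deterministic polynomial-time $O(\sqrt{\log\log\log n})$-approximations for both problems, for every fixed excluded minor. The algorithms rest on a cut-preserving decomposition in which infrequent levels are much narrower than the others. We also address a question of Könemann, Parekh and Segev on partial covering with exponentially many subsets. Such a problem reduces to two subroutines: an ordinary approximation for its prize-collecting version, and a bicriteria approximation for its budgeted version.

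**Keywords:** Partial cover, sparsest cut, multicut, minor-free graphs, approximation algorithms.

## 1 Introduction

An instance of *generalized partial cover* specifies a weighted set system $(U,\mathcal S,c)$, element profits $p(e)$, and a bound $P$. The task is to cover profit at least $P$ at minimum cost. Könemann, Parekh and Segev [22] reduced this problem to its prize-collecting version under two assumptions. The prize-collecting algorithm must be Lagrangian multiplier preserving (LMP), and $\mathcal S$ must be listed explicitly, so that the expensive sets of an optimal solution can be guessed. They asked whether the approach extends to exponentially many implicit subsets.

Cut problems are a natural test case. On a tree, a multicut is a cover of the pairs by single edges, and [22] obtains a constant factor. On other graphs the covering objects are entire cuts. The known remedy replaces the graph by a tree at a logarithmic loss, even in minor-free graphs, where the full multicut problem has a constant-factor approximation [30]. This loss is hard to avoid, because partial multicut is, up to a constant, at least as hard to approximate as sparsest cut with general demands.

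### 1.1 The suggested method

**The main result.** We improve on both problems at once.

**Theorem 1.** *Fix $h$. On $n$-vertex $K_h$-minor-free graphs, sparsest cut with general demands and generalized partial multicut both admit deterministic polynomial-time $O(\sqrt{\log\log\log n})$-approximations.*

The degree of the polynomial is $O(h^4)$. The constant in the approximation factor is absolute for sparsest cut, and depends on $h$ for partial multicut. No restriction is placed on the demand pairs. Previous work on each problem is discussed in Section 3.

**Implicit subsets.** We allow $\mathcal S$ to be exponentially large, and access it only through two algorithms, each returning an explicit subcollection.

- An *$r$-approximate prize-collecting algorithm* receives penalties $\pi\ge0$. It returns a subcollection whose cost plus the penalty of the uncovered elements is at most $r$ times the minimum.
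- A *$(\beta,\gamma)$-budgeted algorithm* receives weights $w\geq 0$ and a budget $B>0$. It returns a subcollection of cost at most $\beta B$, covering at least $\gamma$ times the largest weight that can be covered at cost $B$.

We assume that nonempty subsets have positive integer costs of polynomial length.

**Theorem 2.** *Given polynomial-time algorithms of these two kinds, generalized partial cover can be approximated within a factor of*
$$r+1+\beta\left\lceil \tfrac{2}{\gamma}\ln\big(r(r+1)\big)\right\rceil ,$$
*in time polynomial in the input length and $1/\gamma$.*

The profit bound is met exactly, and the LMP property is not needed. The proof, in Section 2, searches the convex hull of the cheap coverage vectors with the ellipsoid method. Each queried point is either rounded or cut off. This strategy originates with Carr et al. [3], and Chakrabarty and Negahbani [5] applied it to coverage vectors. Treating nearly covered and lightly covered elements by different means follows [10, 20].

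### 1.2 Designing a budgeted algorithm for cuts

For a vertex set $S$, let $\delta(S)$ be its edge boundary, and let $\operatorname{sep}_w(S)$ be the total weight of the pairs with exactly one end in $S$. Most of our work goes into the next theorem, proved in Section 4.

**Theorem 3.** *There is a function $\alpha(n)=O(\sqrt{\log\log\log n})$ with the following property. For fixed $h$, given a $K_h$-minor-free graph with integer capacities $c\ge 0$, pair weights $w\ge 0$ and a budget $B>0$, we can find in deterministic polynomial time a set $S$ with*
$$c(\delta(S))\le 16B,\qquad \operatorname{sep}_w(S)\ge\frac{1}{\alpha(n)}\max\{\operatorname{sep}_w(S^*):c(\delta(S^*))\le B\}.$$

Two lines of research precede this result. The first embeds minor-free metrics into graphs of small treewidth [9, 13], and culminates in Le's optimal bound of $O(\log n/\epsilon)$ for distortion $1+\epsilon$ [23]. Räcke's duality [2, 28] converts statements of this kind from distances to capacities.

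The second line approximates sparsest cut in graphs of treewidth $k$ by sampling a cut from the root of a tree decomposition downwards [6, 11, 14, 19]. Its constant-factor algorithms take superpolynomial time when $k=\Theta(\log n)$, since the linear program has to remember the labels of many ancestral bags. Chalermsook et al. [6] remember only selected ancestors, and lose the square of the number of hops needed to travel between two bags through remembered ones.

Our main idea is to *build the decomposition so that the remembered levels are narrow*. Let $\Delta=\Theta(\log n)$ be the depth. A level with boundaries of size $O(t)$ inflates cuts by a factor of $1+O(1/t)$. Hence levels that occur once in every $s$ can afford boundaries of size $\Delta/s^{2/3}$. We can then remember $s^{1/3}$ of them together, and hop to levels that occur once in every $s^{4/3}$. Both the inflation and the memory form convergent series, and $O(\log\log\Delta)$ hops suffice.

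Two further ingredients are needed. One is a separator lemma whose parameter $t$ may change from level to level. It plays the role of the balanced cuts in [9, 13, 23], and we prove it directly by adapting the argument of Alon, Seymour and Thomas [1]. The other is a sharper analysis of the sampling, which loses only the square root of the number of hops.

## 2 The Implicit Partial Cover Algorithm

This section proves Theorem 2. We assume that the instance is feasible and that $P>0$.

### 2.1 Preliminaries

We use a standard form of the decomposition technique of Carr and Vempala [4].

**Lemma 4.** *Consider a procedure that, given a strictly positive $w\in\mathbb Q^m$, either aborts or returns a vector $a$ of encoding length at most $\varphi$ with $w\cdot a\ge0$. With a number of calls and additional time polynomial in $m$ and $\varphi$, we either encounter an abort or find a nonnegative vector that is a convex combination of returned vectors.*

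**Proof.** Run the ellipsoid method on the constraints $w\ge\mathbf 1$ and $w\cdot a\le-1$, where $a$ ranges over the returned vectors. Unless the procedure aborts, each query is answered by a violated constraint of bounded length. The method therefore ends with an infeasible system of polynomial size [17].

Suppose that no convex combination of the collected vectors were nonnegative. By the minimax theorem, some $w\ge0$ would have $w\cdot a<0$ for all of them. After a small perturbation and scaling, $w$ would satisfy the system. Thus the combination exists, and linear programming finds it. ∎

Fix an integer $B\ge1$. Let $\mathcal K_B$ be the convex hull of the incidence vectors of the element sets covered by subcollections of cost at most $B$. Put $M=r(r+1)\geq 2$.

### 2.2 Obtaining two distributions

**Lemma 5.** *Given $y\in[0,1]^U$, we can find in polynomial time either a hyperplane separating $y$ from $\mathcal K_B$, or two explicit distributions over subcollections such that:*

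1. *in the first, the cost is at most $\beta B$, and each $e$ is covered with probability at least $\gamma y_e$;*
2. *in the second, the cost is at most $(r+1)B$, and each $e$ is uncovered with probability at most $M(1-y_e)$.*

**Proof.** We apply Lemma 4 twice. Each time, $\chi$ denotes the coverage vector of the subcollection just computed.

For the first distribution, run the budgeted algorithm on $w$. If $w\cdot\chi\ge\gamma\, w\cdot y$, return $\chi-\gamma y$. Otherwise, every $y'\in\mathcal K_B$ satisfies $w\cdot y'\le w\cdot\chi/\gamma<w\cdot y$, and we abort with this hyperplane.

For the second, let $\zeta=w\cdot(\mathbf 1-y)$. If $\zeta>0$, set $\pi=\frac{B}{r\zeta}w$. If $\zeta=0$, then $y=\mathbf 1$, and we set all penalties to $(r+2)B$. In both cases $\pi\cdot(\mathbf 1-y)\le B/r$. Run the prize-collecting algorithm.

If its objective value is at most $(r+1)B$, then so is its cost, and $w\cdot(\mathbf 1-\chi)\le M\zeta$. We return $M(\mathbf 1-y)-(\mathbf 1-\chi)$. Otherwise the prize-collecting optimum exceeds $B+B/r$. Every $y'\in\mathcal K_B$ then has $\pi\cdot(\mathbf 1-y')>B/r\ge\pi\cdot(\mathbf 1-y)$, and we abort with this hyperplane. ∎

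### 2.3 Composing a feasible solution

Let $N=\lceil\frac2\gamma\ln M\rceil$.

**Lemma 6.** *If $p\cdot y\ge P$ and Lemma 5 returns two distributions, we can find a feasible solution of cost at most $(r+1+\beta N)B$.*

**Proof.** Take the union of $N$ samples from the first distribution and one from the second, all independent. The cost bound always holds. An element $e$ stays uncovered with probability at most
$$\min\{1,\,M(1-y_e)\}\cdot M^{-2y_e}\le 1-y_e .$$
For $y_e\ge\frac12$ this follows from $M^{-2y_e}\le 1/M$. For $y_e\le\frac12$ it follows from $M^{-2y_e}\le4^{-y_e}\le1-y_e$. The expected profit is thus at least $p\cdot y\geq P$, and we fix the samples one by one using conditional expectations. ∎

**Proof of Theorem 2.** Use the ellipsoid method [17, Ch. 6] to look for a point of the polytope $\mathcal K_B\cap\{y:p\cdot y\ge P\}$. Queries outside $[0,1]^U$ or with $p\cdot y<P$ are separated directly. All other queries, and the final point if there is one, are passed to Lemma 5. As soon as that lemma returns distributions, we apply Lemma 6 and declare success.

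If $B\ge\mathrm{OPT}$, the polytope is nonempty and its points cannot be separated, so we succeed. Binary search finds an integer $B$ at which we succeed, such that $B=1$ or we fail at $B-1$. This value satisfies $B\le\mathrm{OPT}$. ∎

## 3 Applications

The first two applications together prove Theorem 1, given Theorem 3.

### 3.1 Sparsest cut

The objective is to minimize $c(\delta(S))/\operatorname{sep}_w(S)$. Rao's embedding [29] gives an $O(\sqrt{\log n})$-approximation in minor-free graphs, a factor now also known for all graphs [8]. For planar graphs, Cohen-Addad, Gupta, Klein and Li [12] obtained a factor of $2+\epsilon$ in quasi-polynomial time. Gupta, Newman, Rabinovich and Sinclair [18] conjectured that every proper minor-closed family has a constant flow-cut gap. Recent preprints establish this for planar graphs [26] and for bounded treewidth [27]. For a general excluded minor, we know of no earlier polynomial-time improvement on Rao's factor.

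Cuts of capacity zero are easy to detect, so let an optimal set $S^*$ have positive capacity. Apply Theorem 3 with $B=1,2,4,\dots$, up to twice the total capacity, and keep the sparsest result. For some $B$ we have $c(\delta(S^*))\le B<2c(\delta(S^*))$. The approximation factor is therefore at most $32\alpha(n)$.

### 3.2 Partial multicut

On trees, factors of $\frac83+\epsilon$ were obtained in [16, 22, 24], and Mestre [25] improved them to $2+\epsilon$. For arbitrary graphs, [22] gives $O(\log^2n\log\log n)$, which becomes $O(\log n)$ with Räcke's later decomposition [28].

Delete the edges of capacity zero, and then remove the pairs that are already disconnected, updating $P$. The elements are the remaining pairs. Each edge set defines a subset, consisting of the pairs it disconnects, whose cost is its capacity. A subcollection can be replaced by the union of its edge sets without loss, so this models the problem exactly.

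**The prize-collecting algorithm.** Solve the linear program that minimizes $c\cdot x+\pi\cdot z$ over $x,z\geq 0$, subject to $\operatorname{dist}_x(v,v')+z_{vv'}\ge1$ for every pair. Give up the pairs with $z_{vv'}\ge\frac12$. For the others, $2x$ is a fractional multicut. Tardos and Vazirani [30] round a fractional multicut at a loss of $O(h^3)$ in $K_{h,h}$-minor-free graphs, and these include the $K_h$-minor-free graphs. Hence $r=O(h^3)$.

**The budgeted algorithm.** Take any edge set of capacity at most $B$, and place each component left by its removal on a random side. The resulting cut has capacity at most $B$, and in expectation separates half of the disconnected weight. Thus Theorem 3 provides a $(16,\frac1{2\alpha(n)})$-budgeted algorithm.

Theorem 2 now gives the factor $O(h^3+\log h\cdot\sqrt{\log\log\log n})$.

### 3.3 Explicit set systems

When $\mathcal S$ is listed explicitly, a $(1,\frac12)$-budgeted algorithm is always available [21]. Any $r$-approximation for the prize-collecting version therefore yields the factor $r+O(\log 2r)$ for generalized partial cover. This removes the LMP requirement, whose restrictiveness was pointed out by Chudak, Roughgarden and Williamson [15]. For large $r$ it also beats the factor $\frac43r$ of [22]. Mestre's lower bound of $\frac43r$ [25] does not apply, as it concerns algorithms that use only sets returned by the LMP subroutine.

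## 4 The Budgeted Cut Algorithm

We now prove Theorem 3. Throughout, $G=(V,E)$ is $K_h$-minor-free, and $n$ is larger than a suitable constant.

### 4.1 Separators with few portals

Fix capacities $c\ge0$ and lengths $\ell>0$, and let $W=\sum_e c(e)\ell(e)$ be their *volume*. For an edge set $L$ and a set $Z\subseteq V$ of *portals*, define
$$\operatorname{detour}(L,Z)=\sum_{e\in L}c(e)\operatorname{dist}(e,Z),$$
where $\operatorname{dist}(e,Z)$ is the least $\ell$-distance in $G$ from an end of $e$ to $Z$. Put $K=480h^2$.

**Lemma 7.** *For every $A\subseteq V$ and $t\ge60h$, we can find in polynomial time a partition $V=Q_1\cup Q_2$ and a set $Z$ with*
$$|Z|\le Kt,\qquad \operatorname{detour}(\delta(Q_1),Z)\le \frac{KW}t,\qquad |Q_i\cap A|\le\tfrac23|A|+Kt\quad(i=1,2).$$

If $|A|<60ht$, we take $Q_1=V$ and $Z=\emptyset$. So assume $|A|\ge60ht$. Call a vertex set *heavy* if it contains more than half of $A$. Call an edge set *cheap* if it comes with at most $36ht$ portals giving detour at most $480hW/t$. Subsets of cheap sets are cheap. We first prove a dichotomy that does not use the excluded minor.

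**Lemma 8.** *Let $F$ be a heavy connected vertex set, and let $A_1,\dots,A_k\subseteq F$ be nonempty, where $1\le k\le h$. In polynomial time we can find one of the following:*

1. *a connected set $C\subseteq F$ that meets every $A_i$ and is not heavy, such that the edges between $C$ and $F\setminus C$ form a cheap set;*
2. *a cheap set $L$ of edges of $G[F]$ such that no component of $G[F]-L$ meets every $A_i$.*

**Proof.** We work in $G[F]$, whose $\ell$-distances $d$ dominate those of $G$. Give each vertex the mass
$$m(v)=\frac{\mathbf 1[v\in A]}{|A|}+\frac1{2W}\sum_{e\ni v}c(e)\ell(e),$$
omitting the second term if $W=0$. Then $\frac12<m(F)\le2$. Let $\eta=1/t^2$.

*A net.* We start with a density net, as in [7]. Let $\rho(v)$ be the least radius at which the closed ball around $v$ has mass at least $\eta$. Scan the vertices by nondecreasing $\rho$, and keep a vertex if its ball is disjoint from the balls already kept. The set $R$ of kept vertices has size at most $2t^2$, and $D(v):=d(v,R)\le2\rho(v)$. Fix a shortest-path forest rooted at $R$, and let $z(v)$ be the root of $v$. Write $m'(X)=m(X\setminus R)$.

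*Rescaled lengths.* Define
$$\lambda(uv)=\frac{\ell(uv)}{\max\{\ell(uv),D(u),D(v)\}},\qquad\text{so that}\qquad \lambda(uv)\le1,\quad \lambda(uv)D(u)\le\ell(uv).\tag{4.1}$$
Let $\Gamma(x)$ consist of the vertices at $\lambda$-distance less than $\frac14$ from $x$. We claim that
$$d(x,u)\le D(x)/3\qquad\text{for all }u\in\Gamma(x).\tag{4.2}$$
Indeed, consider a path from $x$ of $\lambda$-length less than $\frac14$ and of $\ell$-length $s$. Each of its edges has $\ell(e)\le\lambda(e)(D(x)+s)$, so $s\le(D(x)+s)/4$.

Say that a portal *serves* $u$ if it lies within distance $2D(u)$ of $u$. Call $X$ *$j$-light* if $m'(X)\le j\eta$ and at most $j$ portals suffice to serve all of $X$. The parameter $j$ is subadditive under unions. A vertex of $R$ can only be served by itself, so a $j$-light set contains at most $j$ vertices of $R$.

Every $\Gamma(x)$ is 1-light. If $x\in R$, it equals $\{x\}$. Otherwise its radius is at most $D(x)/3<\rho(x)$, so its mass is less than $\eta$. Moreover, $z(x)$ serves each $u\in\Gamma(x)$, because $d(u,z(x))\le\frac43D(x)\le2D(u)$.

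*Hubs.* Let $\operatorname{tube}(X)$ consist of the vertices at $\lambda$-distance less than $\frac18$ from $X$. Walk in the forest from $v$ towards $z(v)$, until $z(v)$ is reached or the path walked so far has a tube of $m'$-mass at least $\eta$. Denote this path by $P_v$. Its last vertex adds less than $\eta$ to that mass, and $z(v)$ serves the entire tube. Hence $\operatorname{tube}(P_v)$ is 2-light.

Among the vertices $v$ for which $P_v$ does not reach $z(v)$, choose a maximal set $Y'$ whose paths have pairwise disjoint tubes. The *hubs* are $Y=R\cup Y'$, and $|Y|\le4t^2$. We give each $v$ a hub $y(v)$ and a connected set $J_v$ containing $v$ and $y(v)$, such that
$$\operatorname{tube}(J_v)\text{ is 6-light},\qquad z(y(v))\text{ serves }v.\tag{4.3}$$

If $P_v$ reaches $z(v)$, take $y(v)=z(v)$ and $J_v=P_v$. Otherwise, let $y(v)=y\in Y'$ be such that the tubes of $P_v$ and $P_y$ meet. Join a common vertex to some $x\in P_v$ and some $x'\in P_y$ by paths of $\lambda$-length less than $\frac18$. Let $J_v$ be the union of these two paths with $P_v$ and $P_y$. Its tube lies in
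$$\operatorname{tube}(P_v)\cup\operatorname{tube}(P_y)\cup\Gamma(x)\cup\Gamma(x'),$$
and is therefore 6-light. Since $x'\in\Gamma(x)$, inequality (4.2) gives
$$d(v,z(y))\le d(v,x)+d(x,x')+D(x')\le d(v,x)+\tfrac53D(x)\le2D(v).$$

Now add to $G[F]$, with its lengths $\lambda$, a *shortcut* of length 1 between each $v$ and $y(v)$. Let $d^+$ be the resulting metric.

*Case 1: some vertex is within $d^+$-distance $t$ of every $A_i$.* Take $k$ paths witnessing this. Let $X$ consist of their vertices, together with $J_v$ for each shortcut $vy(v)$ that they use. Then $X$ is connected in $G[F]$ and meets every $A_i$.

On each path, mark the first vertex, and mark another whenever length at least $\frac18$ has accumulated since the previous mark. A path has at most $8t+1$ marks and at most $t$ shortcuts. The tube of each of its vertices lies in $\Gamma(x)$ for the latest mark $x$. By (4.3), $\operatorname{tube}(X)$ is $k(14t+1)$-light, and hence $15ht$-light.

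Let $C\subseteq\operatorname{tube}(X)$ consist of the vertices within $\lambda$-distance $\theta$ of $X$, for a uniform $\theta\in(0,\frac18)$. This set is connected, and
$$|C\cap A|\le15ht\,\eta|A|+15ht\le|A|/2.$$
Use the portals that serve $\operatorname{tube}(X)$. Consider an edge $uv$, with $u$ the end nearer to $X$. It leaves $C$ with probability at most $8\lambda(uv)$, and only if $u\in\operatorname{tube}(X)$. By (4.1), its expected detour is at most $16c(uv)\ell(uv)$, and it is zero if $u\in R$. The total expected detour is at most
$$32W\cdot m'(\operatorname{tube}(X))\le480hW/t.$$
Some $\theta$ therefore gives outcome 1.

*Case 2: there is no such vertex.* For each $i$, pick a uniform $\theta_i\in(0,t)$. Let $L_i$ be the set of edges of $G[F]$ leaving $V_i=\{u:d^+(u,A_i)\le\theta_i\}$, and use the portals
$$Z_i=\{z(y):y\in Y,\ \theta_i-2\le d^+(y,A_i)\le\theta_i+1\}.$$
Then $\mathbb E|Z_i|\le3|Y|/t\le12t$. If $uv\in L_i$ with $u\in V_i$, then $\theta_i-1<d^+(u,A_i)\le\theta_i$. So $Z_i$ contains $z(y(u))$, which serves $u$. An edge $e$ lies in $L_i$ with probability at most $\lambda(e)/t$, so by (4.1) the expected detour is at most $2W/t$.

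By Markov's inequality, some $\theta_i$ gives at most $36t$ portals and detour at most $6W/t$. Thus $L=\bigcup_iL_i$ is cheap. A component of $G[F]-L$ meeting every $A_i$ would lie in $\bigcap_iV_i$, which is empty. This is outcome 2.

In both cases, only polynomially many thresholds need to be tried. ∎

**Proof of Lemma 7.** We construct a union $L$ of at most $h$ cheap sets such that $G-L$ has no heavy component. The components can then be grouped into two sides, each containing at most two thirds of $A$, and the lemma follows.

If $G$ has no heavy component, take $L=\emptyset$. Otherwise, following [1], we maintain a heavy connected set $F$ and connected sets $C_1,\dots,C_k$, all pairwise disjoint, such that:

- the sets $C_i$ are pairwise adjacent;
- every edge leaving $F$ ends in some $C_i$;
- for each $i$, the edges between $F$ and $C_i$ form a cheap set.

Initially, $F$ is the heavy component and $k=0$. In each iteration, first discard the sets $C_i$ that have no neighbor in $F$. The remaining sets and $F$ form a clique minor, so $k\le h-2$. Apply Lemma 8, with $A_i$ the set of neighbors of $C_i$ in $F$. If $k=0$, apply it to a single arbitrary nonempty set, in which case outcome 2 is impossible.

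*Outcome 1.* If $G[F\setminus C]$ has a heavy component, make it the new $F$ and add $C$ to the list. The invariants are preserved.

*Outcome 2.* Suppose that deleting the new cheap set from $G[F]$ leaves a heavy component $F'$. It misses some $A_i$. Move from $F$ to $C_i$ all components of $G[F\setminus F']$ that meet $A_i$. Both sets remain connected, and $F$ still contains $F'$. Every edge between the new $F$ and the new $C_i$ is an edge of the old $G[F]$ leaving $F'$, so it belongs to the new cheap set. The invariants are again preserved.

Each iteration shrinks $F$, so eventually the heavy component sought does not exist. We then let $L$ consist of the edges leaving $F$ together with the last cheap set. No component inside $F$ is heavy, and neither is $V\setminus F$. ∎

### 4.2 A decomposition with narrow levels

**The parameters.** Let $\Delta=\lceil\log_{3/2}n\rceil$. Define
$$a_0=0,\qquad a_{i+1}=\lfloor4a_i/3\rfloor+1,\qquad s_i=2^{a_i},$$
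and let $q$ be the least index with $s_q>\Delta$. Then
$$q=O(\log\log\Delta),\qquad \frac{s_{i+1}}{s_i}\le2s_i^{1/3},\qquad\sum_is_i^{-1/3}\le\sum_i2^{-i/3}<5.\tag{4.4}$$
For $i<q$, the target width of the levels divisible by $s_i$ is $g_i=\lceil\Delta/s_i^{2/3}\rceil$. We interpolate between these targets by setting, for $0\le j\le\Delta$,
$$t_j=140K\cdot\min\left\{g_i\left(\tfrac43\right)^{|j-j'|}:\ i<q,\ \ 1\le j'\le\Delta,\ \ s_i\mid j'\right\}.$$
Consecutive values differ by a factor of at most $\frac43$, and $60h\le t_j=O(K\Delta)$. Since $\sum_{k\in\mathbb Z}(3/4)^{|k|}=7$,
$$\sum_j\frac{4K}{t_j}\le\frac1{35}\sum_{i<q}\frac{\Delta}{s_i}\cdot\frac7{g_i}\le\frac15\sum_is_i^{-1/3}<1.\tag{4.5}$$

**Splitting a piece.** Fix lengths $\ell>0$. A *piece* is a triple $(c',T,\partial)$, consisting of capacities $c'$ on all of $G$, a set $T\subseteq V$ of *owned* vertices, and a *boundary* $\partial\subseteq V$.

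To split a piece with respect to $A$ and $t$, apply Lemma 7 with capacities $c'$. For each edge $e\in\delta(Q_1)$, choose a nearest portal $z_e\in Z$. For $i=1,2$, the new piece is
$$\big(c_i,\ T\cap Q_i,\ (\partial\cap Q_i)\cup Z\big).$$
To form $c_i$, start from the restriction of $c'$ to the edges inside $Q_i$. Then, for each $e\in\delta(Q_1)$, add $c'(e)$ along a shortest path of $G$ from the end of $e$ in $Q_i$ to $z_e$. These paths may leave $Q_i$, since each piece has its own copy of $G$.

The two paths for $e$ have total length at most $\ell(e)+2\operatorname{dist}(e,Z)$. Therefore
$$\ell\cdot(c_1+c_2)\le(1+2K/t)\,\ell\cdot c'.\tag{4.6}$$
Furthermore, if $S_1,S_2\subseteq V$ agree on $Z$, then $S=(S_1\cap Q_1)\cup(S_2\cap Q_2)$ satisfies
$$c'(\delta(S))\le c_1(\delta(S_1))+c_2(\delta(S_2)).\tag{4.7}$$
Indeed, edges inside $Q_i$ are accounted for by $c_i$. If an edge $e\in\delta(Q_1)$ is cut by $S$, then for some $i$ the set $S_i$ separates $z_e$ from the end of $e$ in $Q_i$, and so cuts the added path.

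**The tree.** The root, at depth 0, is the piece $(c,V,\emptyset)$. A piece at depth $j<\Delta$ is split with respect to its owned vertices, and each half is then split with respect to its own boundary. All three splits use $t=t_j$, and the four resulting pieces are the children.

Write $(c_x,T_x,\partial_x)$ for the piece at node $x$. There are $4^\Delta=n^{O(1)}$ leaves, and each vertex is owned by exactly one of them. The *load* of the tree is $\sum_{x\text{ leaf}}c_x$.

**Lemma 9.** *The tree has the following properties:*

1. *$\ell\cdot\mathrm{load}\le3\,\ell\cdot c$.*
2. *If the depth of $x$ is divisible by $s_i$, where $i<q$, then $|\partial_x|=O(h^4g_i)$.*
3. *Each leaf owns $O(h^4\Delta)$ vertices.*

**Proof.** By (4.5) and (4.6), the total volume grows by a factor of at most $\prod_j(1+2K/t_j)^2<3$.

Let $y$ be a child of a node $x$ of depth $j$. Lemma 7 gives $|\partial_y|\le\frac23|\partial_x|+3Kt_j$. If $|\partial_x|\le36Kt_j$, then $|\partial_y|\le27Kt_j\le36Kt_{j+1}$. By induction this bound holds at every node. Item 2 follows, because $t_j\le140Kg_i$ whenever $j$ is a positive multiple of $s_i$.

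Finally, $|T_y|\le\frac23|T_x|+Kt_j$. A leaf therefore owns at most $(2/3)^\Delta n+3K\max_jt_j$ vertices. ∎

The next step is Räcke's exchange of lengths for capacities [2, 28].

**Lemma 10.** *We can construct polynomially many trees satisfying items 2 and 3 of Lemma 9 such that, for every $S^*\subseteq V$, one of them has $\mathrm{load}(\delta(S^*))\le3c(\delta(S^*))$.*

**Proof.** Apply Lemma 4 to the procedure that receives $\ell$, builds the tree, and returns $3c-\mathrm{load}$. These vectors are integral. Their encoding length is polynomial independently of $\ell$, since a split multiplies the total capacity by at most $2n$. We obtain a distribution over trees whose expected load is at most $3c$ on every edge. Now sum over $\delta(S^*)$. ∎

### 4.3 The linear program

**Configurations.** Fix one of these trees. Let $\mathcal B$ be the set of numbers $B4^{-\Delta}(1+1/\Delta)^k$, for $k=0,1,2,\dots$, that do not exceed $16B$. Its size is $O(\Delta^2)$.

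A *configuration* gives each vertex a *label* in $\{0,1\}$, and gives each node $x$ a *record* $(f_x,b_x)$, where $f_x:\partial_x\to\{0,1\}$ and $b_x\in\mathcal B$. The following local constraints must hold.

- At an internal node $x$, any two of $f_x$ and the functions of its children agree on their common domain. Also, $b_x$ is at least the sum of the children's budgets.
- At a leaf $x$, there is a set $S_x\subseteq V$ with $c_x(\delta(S_x))\le b_x$ whose indicator agrees with $f_x$ on $\partial_x$ and with the labels on $T_x$. This can be tested by a minimum cut computation.

The *cut* of a configuration is the set of vertices labeled 1.

**Lemma 11.** *The cut of every configuration has capacity at most $16B$. Conversely, every $S^*$ with $\mathrm{load}(\delta(S^*))\le3B$ is the cut of a configuration.*

**Proof.** We show, from the leaves upwards, that every node has a set $S_x$ with the properties required at a leaf. At an internal node, $f_x$ and the functions of the children are restrictions of one function $f$. Undo the three splits using (4.7). At each step, the two sets agree with $f$ on their boundaries, and hence with each other on the portals. The combined set agrees with $f$ on the boundary of the combined piece, and with the labels on its owned vertices. The final capacity is at most the sum of the children's budgets. At the root, $S_x$ is the cut of the configuration.

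For the converse, let all labels and functions be induced by $S^*$. Choose the budgets from the leaves upwards, each time taking the least admissible term of the geometric progression. A leaf receives at most $(1+1/\Delta)\big(c_x(\delta(S^*))+B4^{-\Delta}\big)$, and each further level loses a factor of at most $1+1/\Delta$. The root receives at most $(1+1/\Delta)^{\Delta+1}\cdot4B\le16B$. ∎

**Memories and windows.** The *rank* of a depth $j\in\{1,\dots,\Delta\}$ is the largest $i$ with $s_i\mid j$. It is less than $q$. If $j$ has rank $i$, let $\operatorname{next}(j)$ be the least multiple of $s_{i+1}$ greater than $j$.

The *memory* of a node at depth $j\ge1$ consists of the records of its ancestors, itself included, at the depths $j'\in\{1,\dots,j\}$ with $\operatorname{next}(j')>j$. The memory of the root is its own record. The *window* of an internal node consists of its memory and the records of its children. The window of a leaf consists of its memory and the labels of its owned vertices.

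The constraints at a node involve only its window, and that window contains the memory of each child.

**Lemma 12.** *A window has $n^{O(h^4)}$ possible assignments. Moreover, the memory of a node at depth $j\ge1$ is contained in the memory of every descendant of depth less than $\operatorname{next}(j)$.*

**Proof.** By Lemma 9, a record at a depth of rank $i$ takes $O(h^4g_i+\log\Delta)$ bits. This is $O(h^4g_i)$, since $g_i\ge\Delta^{1/3}$. The remembered depths of rank $i$ lie between two consecutive multiples of $s_{i+1}$. By (4.4), the number of bits in a memory is therefore at most
$$\sum_{i<q}\frac{s_{i+1}}{s_i}\cdot O(h^4g_i)=O(h^4\Delta)\sum_is_i^{-1/3}=O(h^4\Delta).$$
The rest of the window adds $O(h^4\Delta)$ bits.

Now let a depth $j'<j$ of rank $i$ be remembered at depth $j$. Since $j'<j<\operatorname{next}(j')$, the depth $j$ is not divisible by $s_{i+1}$, so its rank $i_0$ is at most $i$. Then $\operatorname{next}(j')$ is a multiple of $s_{i_0+1}$ greater than $j$. It follows that $\operatorname{next}(j')\ge\operatorname{next}(j)$. ∎

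**The relaxation.** A *local distribution* $\mu$ specifies, for each node $x$, a distribution $\mu_x$ over the assignments to its window that satisfy the constraints at $x$. For every child $y$ of $x$, the distributions $\mu_x$ and $\mu_y$ must have the same marginal on the memory of $y$.

To *sample* $\mu$, draw the root window from its distribution. Then, going down the tree, draw the rest of each window from $\mu_y$, conditioned on the memory of $y$. The result is a random configuration with window marginals $\mu$. Given the memory of $y$, the variables drawn at or below $y$ are independent of all other variables.

Our linear program asks for a local distribution $\mu$ and, for each pair $vv'$, a decomposition
$$\mu=\mu^{vv'}_{00}+\mu^{vv'}_{01}+\mu^{vv'}_{10}+\mu^{vv'}_{11}.$$
Here $\mu^{vv'}_{ab}$ is a nonnegative multiple of a local distribution. In the windows of the leaves owning $v$ and $v'$, it must be supported on assignments giving these vertices the labels $a$ and $b$, respectively. Let $\xi_{vv'}$ be the total mass of the parts $01$ and $10$. The objective is to maximize $\sum w_{vv'}\xi_{vv'}$.

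All these conditions are linear, and the program has size $n^{O(h^4)}$. A configuration with cut $S^*$ gives a feasible solution of value $\operatorname{sep}_w(S^*)$.

### 4.4 Deriving the approximation factor

As in [6, 11], we compare a Markov chain with an arbitrary process having the same consecutive marginals.

**Lemma 13.** *Let $X_0,\dots,X_k$ be a finite Markov chain, not necessarily homogeneous, with $X_0,X_k\in\{0,1\}$. Let $Y_0,\dots,Y_k$ be any random sequence such that $(Y_{i-1},Y_i)$ is distributed as $(X_{i-1},X_i)$ for every $i$. Then*
$$\mathbb P(Y_0\ne Y_k)\le3(1+\sqrt k)\,\mathbb P(X_0\ne X_k).$$

**Proof.** Let $p=\mathbb P(X_0\ne X_k)$, let $\phi_i(x)=\mathbb P(X_k=1\mid X_i=x)$, and let $M_i=\phi_i(X_i)$. This is a martingale with $M_k=X_k$. Orthogonality of its increments gives
$$\mathbb E(M_0-X_0)^2+\sum_{i=1}^k\mathbb E(M_i-M_{i-1})^2=p,\qquad \mathbb E[M_i(1-M_i)]=\mathbb E(X_k-M_i)^2\le p.$$

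Let $\psi(a)=3a^2-2a^3$. By Taylor's theorem, for $a,b\in[0,1]$,
$$|\psi(b)-\psi(a)|\le6a(1-a)|b-a|+3(b-a)^2.$$
The indicator of $Y_0\ne Y_k$ is at most the total variation of the sequence
$$\psi(Y_0),\ \psi(\phi_0(Y_0)),\ \psi(\phi_1(Y_1)),\ \dots,\ \psi(\phi_k(Y_k)).$$
Each step of this sequence depends on at most two consecutive variables. Its expectation is thus unchanged when $Y$ is replaced by $X$, and
$$\mathbb P(Y_0\ne Y_k)\le3p+6\sum_{i=1}^k\mathbb E\big[M_{i-1}(1-M_{i-1})\,|M_i-M_{i-1}|\big].$$
Since $\mathbb E[M_i^2(1-M_i)^2]\le p/4$, the Cauchy–Schwarz inequality bounds the last sum by $\sqrt{kp/4}\cdot\sqrt p$. ∎

Put $\alpha(n)=\lceil3(1+\sqrt{2q+1})\rceil$. By (4.4), this is $O(\sqrt{\log\log\log n})$.

**Lemma 14.** *For any feasible solution of the linear program, a sample of $\mu$ separates each pair $vv'$ with probability at least $\xi_{vv'}/\alpha(n)$.*

**Proof.** Form a second random configuration by choosing one of the four parts $\mu^{vv'}_{ab}$ according to its mass, and sampling its normalization. This configuration also has window marginals $\mu$, and it separates $vv'$ with probability $\xi_{vv'}$. If one leaf owns both vertices, we are done.

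Otherwise, let $x$ be the lowest common ancestor of the two owning leaves, and let $y_1$ be its child in the direction of $v$. Having defined $y_i$ at depth $j$, let $y_{i+1}$ be the node at depth $\operatorname{next}(j)$ on the path to the leaf of $v$. Stop when $\operatorname{next}(j)>\Delta$. Ranks strictly increase along the way, so we obtain nodes $y_1,\dots,y_a$ with $a\le q$. Define $y'_1,\dots,y'_b$ for $v'$ in the same manner, and consider the sequence
$$\operatorname{label}(v),\ \operatorname{mem}(y_a),\dots,\operatorname{mem}(y_1),\ \operatorname{mem}(y'_1),\dots,\operatorname{mem}(y'_b),\ \operatorname{label}(v').$$

Any two consecutive entries lie in a common window:

- for the middle pair, it is the window of $x$;
- for the two outer pairs, it is the window of the corresponding leaf, by Lemma 12;
- for $\operatorname{mem}(y_i)$ and $\operatorname{mem}(y_{i+1})$, it is the window of the parent of $y_{i+1}$, again by Lemma 12, and likewise on the other side.

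Consecutive entries therefore have the same joint distribution in both random configurations.

In a sample of $\mu$, the sequence is a Markov chain. To see this, note that a forgotten record never re-enters the memory. The entries to the left of $\operatorname{mem}(y_i)$ are thus determined by $\operatorname{mem}(y_i)$ and the variables drawn at or below $y_i$. The entries to its right involve none of the latter variables, so the two sides are independent given $\operatorname{mem}(y_i)$. A symmetric statement holds for $y'_i$. Lemma 13 now applies with $k\le2q+1$. ∎

**Proof of Theorem 3.** Solve the linear program for each tree of Lemma 10. Derandomize the sampling by fixing the windows from the root downwards, keeping the conditional expectation of $\operatorname{sep}_w$ from decreasing. These expectations are computable by dynamic programming on the tree. Return the cut that separates the most weight.

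By Lemma 11, its capacity is at most $16B$. Now let $c(\delta(S^*))\le B$. By Lemmas 10 and 11, the program of some tree has value at least $\operatorname{sep}_w(S^*)$. By Lemma 14, the cut obtained from that tree separates weight at least $\operatorname{sep}_w(S^*)/\alpha(n)$. ∎

## 5 Concluding Remarks

**A constant factor.** Theorem 1 stops short of a constant approximation. For fixed $h$, the only unbounded loss is the factor $\sqrt q$ in Lemma 14. It would be interesting to know whether the boundary labelings of a near-optimal cut admit descriptions short enough for a bounded number of hops to suffice.

**The flow-cut gap.** We round a relaxation of the cuts that goes beyond the metric linear program. Our results therefore give no new bound on the flow-cut gap, and do not settle the conjecture of [18].

**Running time.** The approximation factor for sparsest cut does not depend on the excluded minor, but the exponent of the running time does. We leave open whether the same factor can be achieved in time $f(h)\cdot n^{O(1)}$.
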